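# An Orientation Theorem for All Highly Node-Connected Pairs of a Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the problem of orienting a network so that nodes with many node-disjoint connections keep many of them in both directions. For edge-disjoint paths, this is solved by the strong orientation theorem of Nash-Williams. We prove a qualitative counterpart for node-disjoint paths. For every $k$ there is a number $f(k)=2^{O(k^2)}$ such that every finite graph has an orientation with the following property: any two nodes joined by $f(k)$ node-disjoint paths are joined by $k$ node-disjoint directed paths in each direction. The orientation depends on $k$, and paths of opposite directions may meet. No connectivity is assumed of the graph as a whole, and $f(k)$ does not depend on its size. The theorem is the local form of Thomassen's orientation conjecture, whose global form was proved by Garamvölgyi, Jordán, Király and Villányi.

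## 1 Introduction

A survivable telecommunication network is rarely equally reliable everywhere. Some customers need several node-disjoint connections, others need only one, and most nodes are mere junctions of cable routes. Directed models for designing such networks rest on orientation theorems, which turn the undirected paths of a feasible network into directed ones.

Stoer [17] asked whether this technique can be used for node-connectivity requirements (see [5, Section 1.1]). Chimani, Kandyba and Mutzel [5] showed that it can when customers require at most two paths to a common root. We study the orientation problem behind this question for any number of paths and without a root.

Formally, let $\kappa_G(u,v)$ be the largest number of internally node-disjoint $u$–$v$ paths in a graph $G$. For an orientation $D$ of $G$, let $\kappa_D(u,v)$ be the corresponding number of directed paths from $u$ to $v$.

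**Theorem 1.** *For every $k\ge1$ there is an integer $f(k)=2^{O(k^2)}$ such that every finite graph $G$ has an orientation $D$ in which, for all distinct nodes $u,v$,*
$$\kappa_G(u,v)\ge f(k)\quad\Longrightarrow\quad \kappa_D(u,v)\ge k\ \text{ and }\ \kappa_D(v,u)\ge k .$$

Thus, in any feasible network for any system of node-connectivity requirements, one orientation serves all pairs whose requirement is at least $f(k)$. Rooted requirements and requirements within a terminal set are special cases. For $f(k)$-connected graphs we recover the statement conjectured by Thomassen [18] and proved in [7], which is one of our tools.

Section 2 contains the proof. In Section 3 we discuss what the theorem leaves open.

### 1.1 Basics and Related Work

Graphs are finite and may have parallel edges. *Disjoint* paths between two nodes are internally node-disjoint. For a node set $Q$, we write $N(Q)$ for the set of its neighbors outside $Q$. A path runs *through* $Q$ if it has inner nodes and all of them lie in $Q$. Directed paths in an undirected graph are *consistent* if no edge is used in both directions. Consistent paths need not be disjoint.

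Nash-Williams [13], extending Robbins [14], showed that every graph has an orientation that keeps half of each local edge-connectivity, rounded down. Most work on node-connectivity concerns the graph as a whole. Thomassen [19] characterized the graphs with a 2-connected orientation, while deciding whether there is a $k$-connected orientation is NP-complete for $k\ge3$ [6]. Garamvölgyi et al. [7] proved that connectivity $320k^2$ suffices for such an orientation. Bai, Bang-Jensen and Yan [1] lowered this to $(8+o(1))k^2$. Belgi and Nutov [2] obtained $(2+\varepsilon)k$ when $k\ge C_\varepsilon\log |V|$. These results do not apply to a highly connected pair whose paths run through nodes of small degree.

Less is known about local requirements. The approach of [5] was extended in [4] to node types in $\{0,1,2\}$. Király and Szigeti [9] handle a single node failure for all pairs of an Eulerian graph. Király and Lau [8] obtain paths from a root to a terminal set for element-connectivity, where terminals never fail. We know of no published result that gives Theorem 1 for any $k\ge2$.

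We use the following theorems, together with Menger's.

- **(T1)** [14] A 2-edge-connected graph has a strongly connected orientation.
- **(T2)** [15] A 2-edge-connected graph has an integer circulation with all absolute values in $\{1,\dots,5\}$.
- **(T3)** [12] A simple graph of average degree at least $4m$ has an $(m+1)$-connected subgraph.
- **(T4)** [20] Let $G$ be connected and $m$ a positive integer. If $G-Z$ has at most $m|Z|$ components for every nonempty node set $Z$, then $G$ has a spanning tree of maximum degree at most $m+2$.
- **(T5)** [11] Let $\rho(u,v)$ and $m$ be nonnegative integers. Suppose that $x\in[0,1]^E$ gives every $u$–$v$ cut weight at least $\rho(u,v)$, for all $u,v$, and gives the edges at each node total weight at most $m$. Then $G$ has a subgraph of maximum degree at most $2m+3$ with $\rho(u,v)$ edge-disjoint $u$–$v$ paths for all $u,v$.
- **(T6)** [7] A $320m^2$-connected simple graph has an $m$-connected orientation.

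Several ideas are borrowed. Induction with prescribed boundary behavior is modeled on Lau's work on Steiner forest packing [10]. Lemma 1 combines Mader's proof of (T3) with a rigidity-type matroid, as in [7]; its vectors are those of symmetric matrix completion [16]. Pairing the edges at each node to control node failures, as in Lemma 5, goes back to [3, 9].

## 2 Investigating the Orientation Problem

### 2.1 Transformation into a problem on separations

Fix $k\ge1$ and put
$$h=3k+2,\qquad p=3h+h^2(k+1).$$
The induction requires a more general problem. An *instance* $(G,B,Y,\mathcal P)$ consists of

- a graph $G=(V,E)$ and a set $B\subseteq E$ of *secure* edges,
- a set $Y\subseteq V$ of at most $h$ *boundary* nodes, and
- a family $\mathcal P$ of at most $p$ consistent directed paths.

An orientation of the instance is an orientation of $G$ that agrees with $\mathcal P$. A node set is *clean* if it meets neither $Y$ nor a path of $\mathcal P$.

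A *separation* is a partition $(S,X,R)$ of $V$ with $|X|\le k$. Its *sides* are $S$ and $R$, and an edge between them *crosses*. The separation is *one-way* for an orientation if every crossing edge either has both ends in $Y$, or is not secure and is directed from $S$ to $R$.

**Theorem 2.** *There is a number $K=2^{O(k^2)}$ such that every instance has an orientation with the following property. If $(S,X,R)$ is one-way, $u\in S$, $v\in R$ and $\{u,v\}\not\subseteq Y$, then $\kappa_G(u,v)\le K$.*

We call such an orientation *valid*.

*Proof of Theorem 1.* Subdivide every edge once and apply Theorem 2 with $B$, $Y$ and $\mathcal P$ empty. Let $u,v$ be original nodes with $\kappa_G(u,v)>K$. Suppose that a set $X$ of at most $k$ other nodes meets all directed paths from $v$ to $u$. Let $R$ consist of the nodes reachable from $v$ after deleting $X$, and let $S$ be the rest. This separation is one-way, a contradiction.

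By Menger's theorem there are $k+1$ disjoint directed paths from $v$ to $u$, and likewise from $u$ to $v$. They only use edges whose two halves are directed alike. Give each such edge this direction in $G$, orient the others arbitrarily, and set $f(k)=K+1$. □

We will often use the following immediate fact.

**Observation 1.** *Let $(S,X,R)$ be a separation and $P$ a directed walk with no arc from $R$ to $S$.*

*(a) If $P$ avoids $X$, it does not lead from $R$ to $S$. If, in addition, its ends are on the same side, then all of $P$ is on that side.*

*(b) If $P$ is a path, it has at most $k+1$ crossing edges. Its nodes split into at most $3k+2$ consecutive groups, each contained in one of $S,X,R$.*

We prove Theorem 2 by induction. One instance is *smaller* than another if it has a smaller value of $|V|+|V\setminus Y|$, or the same value and fewer nonadjacent pairs of nodes.

The plan is as follows. If many separate pieces attach to few nodes, we use them to make their attachment nodes inseparable, and recurse (Section 2.2). Otherwise there is a 2-edge-connected backbone of bounded degree, outside of which the graph consists of chains of parts with few neighbors (Section 2.3). We replace these chains by trees, orient the trees (Section 2.4), and recurse into the parts (Section 2.5). No constant introduced on the way depends on $K$.

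### 2.2 Reducible instances

**Lemma 1.** *There is an integer $C_0=2^{O(k^2)}$ with the following property. Let $(A_i)$ be a family of more than $C_0|Z|$ nonempty subsets of a finite set $Z$, with repetitions allowed. Then there are an index set $I$ with $|I|\ge2k+4$ and a digraph on $W=\bigcup_{i\in I}A_i$ such that:*

*(a) the arcs have distinct labels from $I$, and an arc labeled $i$ has both ends in $A_i$;*

*(b) any two nodes of $W$ are joined by $k+1$ disjoint directed paths in each direction.*

*Proof.* Put $d=320(k+1)^2$, $m=(k+1)(2d)^2$, $\gamma=2^{2d}m$ and $C_0=\gamma+d+1$. If a set of size at most $2d$ occurs $m$ times, take these copies and give each ordered pair of its nodes $k+1$ parallel arcs. We may therefore assume that a subfamily whose union has at most $2d$ nodes has fewer than $\gamma$ members.

Choose vectors $a_z\in\mathbb R^{d+1}$ for $z\in Z$, such that any $d+1$ of them are linearly independent. For $x\ne y$, let $w_{xy}\in(\mathbb R^{d+1})^Z$ have $a_y$ in block $x$, $a_x$ in block $y$, and zeros elsewhere. Let $L_i$ be the span of the $w_{xy}$ with $x,y\in A_i$. Choose $w_i\in L_i$ generically, so that every subfamily of the $w_i$ has the largest possible rank.

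Write $\nu(I)=|I|-\operatorname{rank}(w_i:i\in I)$ and $n(I)=|\bigcup_{i\in I}A_i|$. The whole family satisfies
$$\nu(I)>\gamma\max\{n(I)-d,\,1\}.\tag{1}$$
Let $I$ be inclusion-minimal with (1), let $W$ be its union, and put $n=|W|$. Since $|I|>\gamma$, we have $n>2d$.

Let $L$ be the span of the $w_i$, $i\in I$. Each of these vectors is spanned by the others, since otherwise deleting it would preserve (1). As the rank is largest possible, $L_i\subseteq L$ for all $i\in I$. Take a basis of $L$ among the $w_i$. Exchange its members, one at a time, for vectors $w_{x_iy_i}$ with $x_i,y_i\in A_i$, keeping a basis. The pairs $x_iy_i$ form a simple graph $\Gamma$ on $W$.

We claim that $\Gamma$ is $d$-connected. Otherwise $W=W_1\cup W_2$, where both sets are proper subsets, $|W_1\cap W_2|\le d-1$, and each edge of $\Gamma$ lies in one of them. Take $x\in W_1\setminus W_2$ and $y\in W_2\setminus W_1$. By linear independence there is a skew-symmetric matrix $M$ with $Ma_z=0$ for $z\in W_1\cap W_2$ and $a_y^{\mathsf T}Ma_x\ne0$. The functional
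$$w\longmapsto\sum_{z\in W_1}w(z)^{\mathsf T}Ma_z$$
vanishes on the vectors of all edges of $\Gamma$, and hence on $L$. It does not vanish on $w_{xy}$. So no $A_i$ with $i\in I$ contains both $x$ and $y$.

Hence $I$ splits into proper subsets $I_1,I_2$ whose members lie in $W_1,W_2$, respectively. Put $n_j=|W_j|\le n-1$. By minimality, $\nu(I_j)\le\gamma\max\{n_j-d,1\}$. If, say, $n_1\le d$, then
$$\nu(I)\le|I_1|+\nu(I_2)\le\gamma+\gamma(n-1-d)=\gamma(n-d).$$
If $n_1,n_2>d$, we use that the two spans meet only in vectors supported on $W_1\cap W_2$. This gives
$$\nu(I)\le\gamma(n_1+n_2-2d)+(d+1)(d-1)\le\gamma(n-d).$$
Both bounds contradict (1), which proves the claim.

By (T6), $\Gamma$ has a $(k+1)$-connected orientation. Finally, $|I|\ge|E(\Gamma)|\ge d\ge2k+4$. □

Now consider an instance and a set $Z\subseteq V$. Let $Q$ be a clean connected set, disjoint from $Z$, such that $A(Q)=N(Q)\cap Z$ is nonempty. We call $Q$ a *piece* in each of the following two cases.

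- All edges leaving $Q$ end in $Z$.
- Exactly one edge leaving $Q$, the *connector*, ends at a node $t\notin Z$. Moreover $|A(Q)|\ge2$, and the following holds for all distinct $x,y\in A(Q)$ and for each direction of the connector. There are $k+2$ consistent paths through $Q$, one of which leads from $x$ to $y$. The others use the connector in the given direction and join $t$ with $k+1$ different nodes of $A(Q)$.

The instance is *reducible* if some nonempty $Z$ has more than $C_0|Z|$ pieces that are pairwise disjoint and nonadjacent.

**Lemma 2.** *A reducible instance has a valid orientation, provided that all smaller instances have one.*

*Proof.* Apply Lemma 1 to the sets $A_i=A(Q_i)$ of the pieces, obtaining $I$, $W$ and a labeled digraph. From now on we only consider the pieces with $i\in I$. If $Q_i$ has a connector, its outer end $t_i$ lies neither in $W$ nor in a piece.

*The outer instance.* Form $G_0$ by deleting the pieces and adding a node $q_i$ for each of them. Replace each connector by a non-secure edge $t_iq_i$. Add a secure edge between any two nodes of $W^+=W\cup\{q_i:i\in I\}$. Keep $Y$ and $\mathcal P$.

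This instance is smaller. Either it has fewer nodes, or every piece was a single node, in which case all adjacencies remain and the $q_i$ have become adjacent. Take a valid orientation of it. This directs the connectors and all edges of $G$ that meet no piece.

*The inner instances.* For $i\in I$, choose at most $k+2$ consistent paths through $Q_i$ as follows. If there is an arc $xy$ labeled $i$, take a path from $x$ to $y$. If there is a connector, take $k+1$ paths that use it in its chosen direction, as in the definition of a piece. These are the prescribed paths of the inner instance.

The graph $G_i$ consists of the edges of $G$ that meet $Q_i$, their ends, and a new node $c$. We add a secure edge between any two nodes of $A_i\cup\{c\}$. If there is a connector, we also add the edge $t_ic$ and take $\{t_i,c\}$ as the boundary. Otherwise the boundary is empty. Here and below, inherited edges keep their status as secure or non-secure.

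The graph $G_i$ has at most $|V|-|I|+2$ nodes, and $2|I|-4>h$. So this instance is smaller as well. Valid orientations of the $G_i$ complete the orientation of $G$.

*Transferring a separation.* Let $(S,X,R)$ be one-way in $G$. An edge meeting a piece does not lie inside $Y$, so Observation 1 applies to walks made of such edges.

Suppose that $x\in W\cap R$ and $y\in W\cap S$. Consider the $k+1$ paths from $x$ to $y$ in the labeled digraph. Each node of $X$ spoils at most one of them, either as an inner node or by lying in the piece that labels one of its arcs. An unspoiled path yields a directed walk from $x$ to $y$ in $G-X$, which is impossible. So $W\setminus X$ lies on one side $\Sigma$. If $W\subseteq X$, choose $\Sigma$ arbitrarily.

In $G_i$, put $c$ on the side $\Sigma$. This gives a one-way separation of $G_i$.

In $G_0$, put $q_i$ into the middle set if $Q_i$ meets $X$, and on the side $\Sigma$ otherwise. The middle set still has at most $k$ nodes, and no new secure edge crosses. Suppose that $t_iq_i$ crosses. Then one of the $k+1$ paths using the connector avoids $X$. It joins $t_i$ with a node on the side $\Sigma$, in the direction of the connector. Hence $t_iq_i$ is directed from $S$ to $R$. So the separation of $G_0$ is one-way, too.

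*Validity.* Let $u,v$ lie on opposite sides, not both in $Y$. Name them so that $v$ is on the side $\Sigma$. Then $u\notin W$. Take a family of disjoint $u$–$v$ paths, and note that each connector lies on at most one of them.

Suppose first that $u\in Q_i$.

- If $v\in Q_i\cup A_i$, replace the part of each path between its first and last node outside $Q_i$. Use an edge within $A_i$, or a detour via $c$ if one of these nodes is $t_i$. This shows $\kappa_G(u,v)\le\kappa_{G_i}(u,v)\le K$.
- Otherwise, stop each path at its first node outside $Q_i$ and extend it to $c$. This shows $\kappa_G(u,v)\le\kappa_{G_i}(u,c)\le K$.

Now suppose that $u$ lies in no piece. A path enters or leaves $W\cup\bigcup_iQ_i$ either at a node of $W$ or by a connector. We represent the connector of $Q_i$ by $t_iq_i$.

- If $v$ lies in no piece, shortcut each path from its first to its last visit to this set by an edge within $W^+$. This shows $\kappa_G(u,v)\le\kappa_{G_0}(u,v)\le K$.
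- Otherwise, choose $j\in I$ with $Q_j\cap X=\emptyset$. Stop each path at its first visit and extend it to $q_j$. This shows $\kappa_G(u,v)\le\kappa_{G_0}(u,q_j)\le K$. □

### 2.3 A backbone of bounded degree

Let $Q$ be a connected set and $e$ an edge leaving it. We call $(Q,e)$ *thin* if $Q$ has a partition into connected *segments* $Q_1,\dots,Q_\ell$ such that:

- $e$ has an end in $Q_1$;
- exactly one edge joins $Q_j$ to $Q_{j+1}$ for $j<\ell$, and there are no other edges between segments;
- the edges other than $e$ join each segment to at most $3k$ nodes outside $Q$.

**Lemma 3.** *Let $Q$ be clean, connected and disjoint from $Z$. Let $e$ be the only edge leaving $Q$ that does not end in $Z$. If $(Q,e)$ is not thin, then $Q$ contains a piece.*

*Proof.* Contract the 2-edge-connected components of $G[Q]$. Root the resulting tree at the component incident with $e$, and append each edge from $Q$ to $Z$ as a pendant edge. At a component $J$, each downward edge starts a branch, which *reaches* a set of nodes of $Z$. Call $J$ *rich* if its branches can be split into two groups that each reach at least $k+1$ nodes.

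Suppose that $J$ is not rich. If one branch reaches more than $k$ nodes, the others together reach at most $k$. If no branch does, then all branches together reach at most $3k$ nodes. Indeed, a minimal group reaching more than $k$ nodes reaches at most $2k$, and the remaining branches reach at most $k$.

If no component is rich, start at the root. In the first case, the current component and its small branches form a segment, and we continue in the large branch. In the second case, everything that remains is the last segment. This would show that $(Q,e)$ is thin.

So some $J$ is rich. Let $Q'$ be the union of $J$ and the components below it, with the edge above $J$ as its connector. Let distinct $x,y\in A(Q')$ be given. Since we can reverse all paths and swap $x$ with $y$, we may assume that the connector is directed into $Q'$.

Choose pendant edges for $x$ and $y$, and name the two groups so that the edge for $x$ is in the first. Direct the tree path from $x$ to $y$. Direct all edges of the second group away from $J$. These directions agree, because the path starts in the first group. Orient each component strongly by (T1). The required $k+2$ paths now exist, so $Q'$ is a piece. □

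For a rooted spanning tree $T$, let $T_v$ be the set consisting of $v$ and its descendants. We call $T_v$ thin if it is thin with respect to the tree edge above $v$.

**Lemma 4.** *There is an integer $\Delta=2^{O(k^2)}$, $\Delta\ge h$, with the following property. Suppose that $G$ is 2-edge-connected, the instance is not reducible, and $r\in V$. Then there are a spanning tree $T$ rooted at $r$ and a 2-edge-connected subgraph $H$ (possibly a single node), both of maximum degree at most $\Delta$, such that:*

*(a) $H$ contains $r$, $Y$ and the paths of $\mathcal P$;*

*(b) every component of $G-V(H)$ is a thin set $T_v$.*

*Proof.* Put $C_1=C_0+h+4p$. Let $Z\ne\emptyset$, and consider disjoint sets outside $Z$, each left by at most one edge that does not end in $Z$. At most $h+2p$ of them contain a node of $Y$ or an end of a prescribed path. Any other such set that is not clean is joined to $Z$ by a prescribed edge, and there are at most $2p|Z|$ of these edges. Hence
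$$\text{at most }(h+4p)|Z|\text{ of the sets are not clean.}\tag{2}$$

Clean components of $G-Z$ are pieces, so $G-Z$ has at most $C_1|Z|$ components. By (T4) there is a spanning tree $T$ of maximum degree at most $C_1+2$. Root it at $r$. Let $V^*$ be the set of nodes $v\ne r$ for which $T_v$ is not clean or not thin. A *cover* is a set of non-tree edges that contains an edge leaving $T_v$ for every $v\in V^*$.

*Claim.* For all positive node weights $w$ there is a cover $F$ with
$$\sum_{z\in V} w(z)\deg_F(z)\le(8C_1+13)\,w(V).$$

Round each weight up to a power of two, obtaining $w'\le2w$. For $v\in V^*$, let $\lambda(v)$ be the least $w'$-weight of the outer end of a non-tree edge leaving $T_v$. Such an edge exists because $G$ has no bridge.

Fix a value $\lambda$ taken by this function, and put $Z=Z_\lambda=\{z:w'(z)\ge\lambda\}$. Go through the nodes $v\in V^*$ with $\lambda(v)=\lambda$, descendants first. We choose non-tree edges and regard them as arcs. If no arc chosen so far for $\lambda$ has its tail in $T_v$ and its head outside, choose such an arc with head weight $\lambda$, and call $v$ a *witness*. The witnesses form a forest under the ancestor relation.

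The leaves $v$ of this forest have disjoint sets $T_v$, and at most $|Z|$ of these sets meet $Z$. The others are pairwise nonadjacent, since every non-tree edge leaving them ends in $Z$. Each clean one among them contains a piece. It is a piece itself if the parent of $v$ is in $Z$, and otherwise Lemma 3 applies. By (2), there are therefore at most $(C_1+1)|Z|$ leaves. The same bound follows for witnesses with two or more children.

Let a witness $v$ have exactly one child $v'$. The arc chosen for $v'$ does not leave $T_v$, so its head lies in $Z\cap(T_v\setminus T_{v'})$. These difference sets are disjoint, so there are at most $|Z|$ such witnesses.

In total we choose at most $(2C_1+3)|Z_\lambda|$ arcs for $\lambda$. Since $\sum_\lambda\lambda|Z_\lambda|\le2w'(V)\le4w(V)$, the heads of all chosen arcs have total weight at most $(8C_1+12)w(V)$. Among arcs with a common tail, keep only one whose ends have their lowest common ancestor closest to $r$. This leaves a cover whose tails have total weight at most $w(V)$, and the claim follows.

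By the minimax theorem, some convex combination of covers has degree at most $8C_1+13$ at every node. Add $T$ to each cover, and apply (T5) with requirement 2 between every $v\in V^*$ and its parent. We obtain a subgraph of maximum degree at most $18C_1+33$. Let $\Lambda$ be its union with $T$ and the paths of $\mathcal P$. In $\Lambda$, the tree edge above each $v\in V^*$ lies on a cycle.

Let $H$ be the 2-edge-connected component of $\Lambda$ that contains $r$. It satisfies (a), and its node set is closed under taking ancestors. The remaining nodes form maximal sets $T_v$. The tree edge above such a set is a bridge of $\Lambda$, so $v\notin V^*$ and $T_v$ is thin.

As long as an edge of $G$ joins two of these sets, add it to $\Lambda$ and update $H$. Both ends of the edge then belong to $H$, so each node gains at most one edge. At the end, (b) holds, and we can take $\Delta=20C_1+36$. □

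### 2.4 Orienting trees attached to the backbone

Let $U$ be a linearly ordered set of nodes. A separation has *at most $s$ runs* on $U$ if $U$ splits into at most $s$ intervals, each contained in one of $S,X,R$.

A *list* is a nonempty subset of $U$. Given a separation, a list is *dead* if it is contained in $X$. Otherwise it is *live*, and its *side* is that of its first element outside $X$. There are fewer than $2^k$ dead lists. An edge between live lists on opposite sides is again said to cross.

The point of the next lemma is that its bound does not depend on any degrees.

**Lemma 5.** *Every multigraph $\Gamma$ whose nodes are lists has an orientation with the following property. For each separation with at most $s$ runs on $U$, the numbers of arcs from side $S$ to side $R$ and from side $R$ to side $S$ differ by at most $2^{2k+3}s$.*

*Proof.* Loops can be ignored. Write the lists as increasing sequences and order them lexicographically. Pair the odd-degree nodes of $\Gamma$ consecutively in this order, and join each pair by an auxiliary edge. At every node, sort the incident edges by their other ends and pair them consecutively. These pairings decompose the edges into closed trails. Orient each trail in one of its two directions.

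Fix a separation. A live list begins with a possibly empty sequence $\pi$ of nodes of $X$, followed by a node from a run within $S$ or $R$. For a fixed $\pi$ and a fixed run, these lists form a lexicographic interval and lie on one side. Counting each dead list separately, we get a partition of all lists into at most $s'=2^{k+1}s$ intervals.

The orientation is Eulerian. Hence the net number of arcs from side $S$ to side $R$ equals the net number from dead lists to side $S$. The edges between one dead list and one interval are paired among themselves, with at most two exceptions. So this net number is at most $2^{k+1}s'$ in absolute value.

At most $s'$ auxiliary edges join different intervals. Deleting them leaves a difference of at most $(2^{k+1}+1)s'\le2^{2k+3}s$. □

A *tree attached to $U$* is a rooted tree made of edges of $G$, whose root has exactly one child. Its root and leaves are its *ends*. They stand for nodes of $U$, and several ends may stand for the same node. Its other nodes are *inner* nodes, and are distinct nodes outside $U$.

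A *fork* is an inner node with at least two children. The tree is *narrow* if some edges of one path starting at the root can be deleted so that each remaining *part* contains at most $3k$ of the forks. The parts are ordered along this path.

**Lemma 6.** *Consider narrow trees attached to $U$, no two of which share an edge or an inner node. Suppose that each node of $U$ is the root of at most $\Delta$ trees, and that each inner node has at most $\Delta$ children. For every $s\ge1$, the trees can be oriented so that:*

*(a) each inner node that is not a fork has one entering and one leaving arc;*

*(b) for every separation with at most $s$ runs on $U$ and no tree arc from $R$ to $S$, there is a set $E^*$ of at most $2^{O(k^2)}(s+\Delta)$ edges such that every tree path between an end in $S$ and an end in $R$ contains a node of $X$ or an edge of $E^*$.*

*Proof.* A *branch* at a node consists of an edge to a child and everything below that edge. Its list is the set of nodes for which its leaves stand. During the construction, some forks are declared *tied*. Initially none is. A branch is tied if all forks below its top node are tied.

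We proceed in rounds. Round $i$ starts with an ordered set $U_i$, a number $s_i$, and a family of unoriented trees attached to $U_i$. Initially $U_1=U$ and $s_1=s$. Put
$$\sigma=2^{2k+3}s_i,\qquad\beta=2k\Delta+\sigma,\qquad\theta=2\beta+\sigma+1,\qquad\varepsilon_i=\beta+\theta+2^{2k+3}\theta.$$

*Tying forks.* Start with $\theta$ edgeless graphs on the set of lists, called *layers*. Two lists are *linked* in a layer if they are equal, adjacent, or joined by more than $2^k$ disjoint paths.

Treat the trees one after another. Scan the untied forks of a tree, taking later parts first and descendants before ancestors. If the lists of any two branches at the current fork are linked in every layer, declare the fork tied and continue. Otherwise, choose two of its branches and a layer in which their lists are not linked. Add an edge between these lists to that layer, and stop scanning this tree.

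If the scan stops at a fork $b$, we call the tree *unfinished*, and the path from its root to $b$ its *stem*. All branches at $b$ are tied. If the scan does not stop, the tree is *finished*, and is itself a tied branch.

Each layer is a simple graph without a $(2^k+2)$-connected subgraph. Indeed, the last edge added to such a subgraph would have joined linked lists. By (T3), every subgraph of a layer has a node of degree less than $4(2^k+1)\le2^{k+3}$. Removing such nodes one by one, we assign each edge to one of its ends, its *owner*. Each list owns at most $2^{k+3}\theta$ edges in the union $\Gamma$ of the layers, taken with multiplicities.

*Orienting.* For an unfinished tree, let $AA'$ be its edge in $\Gamma$, with owner $A$. Its *trunk* consists of its stem and the chosen branch with list $A$. For a finished tree, the trunk is the whole tree, and $A$ is its list. Let $\Gamma_0$ have one edge between $\{t\}$ and $A$ for each tree, where $t$ is its root.

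Orient $\Gamma_0$ and $\Gamma$ separately by Lemma 5. Direct a trunk away from its root if its edge in $\Gamma_0$ leads from $\{t\}$ to $A$, and toward its root otherwise. In an unfinished tree, direct the second chosen branch away from $b$ if its edge in $\Gamma$ leads from $A$ to $A'$, and toward $b$ otherwise.

The unoriented branches at inner nodes on the stems are the trees of the next round. To form $U_{i+1}$, insert the nodes of each stem other than its root directly after that root, in their order along the stem. Put $s_{i+1}=s_i+(3k+3)\varepsilon_i$.

By the scanning order, each tree left after the first round has all its untied forks in one part. So it has at most $3k$ of them. This number drops in every further round, and a tree without untied forks is finished. Hence there are at most $3k+2$ rounds. Since $s_{i+1}\le2^{O(k)}(s_i+\Delta)$, we have $\sum_i\varepsilon_i\le2^{O(k^2)}(s+\Delta)$. Property (a) holds because the trees are only cut at forks.

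*Analysis of a round.* Fix a separation as in (b). We show by induction that it has at most $s_i$ runs on $U_i$, and that the live lists of the branches at any tied fork lie on one side. The latter implies, from the leaves upward, that

$$\text{all leaves of a tied branch that are not in $X$ lie on one side.}\tag{3}$$

A tree of round $i$ is *hit* if its root or one of its inner nodes is in $X$. At most $k\Delta$ trees are hit. Suppose that a tree is not hit and that $A$ is live. Then its trunk contains a directed walk that avoids $X$ and joins $t$ with the first node of $A\setminus X$, in the direction of its arc in $\Gamma_0$. By Observation 1, this arc does not lead from $R$ to $S$.

So $\Gamma_0$ has at most $k\Delta$ arcs from $R$ to $S$, and by Lemma 5 at most $k\Delta+\sigma$ from $S$ to $R$. Call a tree *bad* if it is hit or its edge in $\Gamma_0$ crosses. At most $\beta$ trees are bad.

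Consider an unfinished tree that is not bad and whose list $A$ is live. By Observation 1, its whole stem lies on the side of $A$. Its second chosen branch then shows that its arc in $\Gamma$ does not lead from $R$ to $S$. So $\Gamma$ has at most $\beta$ arcs from $R$ to $S$. By Lemma 5, it has at most $2\beta+\sigma<\theta$ crossing edges.

Hence some layer has no crossing edge. Two live lists that are linked in this layer are joined in it by a path that avoids the dead lists, so they lie on the same side. This proves the assertion for the forks tied in round $i$.

Call a tree *exceptional* if it is bad, or if it is unfinished and its edge in $\Gamma$ crosses or has a dead owner. At most $\varepsilon_i$ trees are exceptional. In every other tree, the stem, if there is one, lies on the side of the root. By Observation 1(b), inserting an exceptional stem adds at most $3k+3$ runs. So there are at most $s_{i+1}$ runs on $U_{i+1}$, which completes the induction.

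*The set $E^*$.* Over all rounds, the edges are partitioned into stems and tied branches. The latter are the finished trees and the two chosen branches of each unfinished tree. If such a branch belongs to a non-exceptional tree, then by (3) its leaves outside $X$ lie on the side of its top node.

For each exceptional tree, put into $E^*$ the crossing edges of its stem and the top edges of its one or two branches in this partition. Then $|E^*|\le(k+3)\sum_i\varepsilon_i$.

A path between two ends of an original tree consists of stem edges, possibly preceded and followed by a passage between a leaf and the top node of one of these branches. If it avoids $X$ and $E^*$, then each such passage ends on the side where it began, and no stem edge on the path crosses. So its ends lie on the same side. □

### 2.5 Proof of Theorem 2

Assume that all smaller instances have valid orientations. If $V=Y$ or $|V|\le1$, there is nothing to prove.

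Suppose that $V$ splits into two nonempty sets with at most one edge between them. Restrict the instance to each set, noting that a prescribed path meets each set in a single subpath. Orient both smaller instances validly, and direct the remaining edge in accordance with $\mathcal P$. Connectivities within either set are unchanged, and those between the sets are at most 1. So this orientation is valid.

By Lemma 2, we may now assume that $G$ is 2-edge-connected and that the instance is not reducible. Apply Lemma 4 with a root $r\notin Y$, and put $U=V(H)$.

*Orient the backbone.* Take a circulation on $H$ as in (T2), and add 6 units of flow along each path of $\mathcal P$. Direct each edge of $H$ so that its flow is positive. This agrees with $\mathcal P$, and all flow values lie between 1 and $6p+5$.

Consider a one-way separation of any orientation that extends this one. The net flow out of $S$ is at most $6p$. At most $(k+h)\Delta$ edges of $H$ meet $X\cup Y$. Every other crossing edge of $H$ carries at least one unit out of $S$. Hence at most
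$$s_0=(6p+6)(k+h)\Delta+6p$$
edges of $H$ have their ends in different sets among $S,X,R$.

Order $U$ by a depth-first traversal of a spanning tree of $H$. The traversal uses each tree edge twice. So every one-way separation has at most $s=2s_0+1$ runs on $U$.

*Orient the other edges within $U$.* Direct those inside $Y$ arbitrarily. Direct the rest by Lemma 5, treating nodes as lists of size one. In a one-way separation none of the latter leads from $R$ to $S$, so at most $2^{2k+3}s$ of them cross.

*Orient a tree in each remaining component.* Let $T_v$ be a component of $G-U$, with segments $Q_1,\dots,Q_\ell$, and let $e$ be the tree edge above it. Select the following edges:

- the edge $e$ and the edges between consecutive segments;
- for each $j$ and each node of $U$ joined to $Q_j$ by an edge other than $e$, one such edge;
- within each segment, a minimal tree connecting the ends that the preceding edges have there.

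Since $G$ has no bridge, $Q_\ell$ has an edge of the second kind. So the selected edges form a tree attached to $U$, rooted at the outer end of $e$. In each segment the tree has at most $3k+1$ downward exits, and hence at most $3k$ forks. Thus it is narrow, and its inner nodes have at most $\Delta$ children. Since the root edges belong to $T$, each node is the root of at most $\Delta$ of these trees. Orient them by Lemma 6.

*Prescribe paths in the segments.* Let $Q$ be a segment. Then $|N(Q)|\le h$, and at most $h$ selected edges leave $Q$. By Lemma 6(a), the selected edges meeting $Q$ form at most $3h$ directed paths: at most $h$ single leaving edges, and at most $2h$ paths within $Q$.

Put $K_0=k+p(k+1)$. Go through the ordered pairs $(a,b)$ of distinct nodes of $N(Q)$ that are joined by more than $K_0$ disjoint paths through $Q$. For each of them, add $k+1$ disjoint directed paths from $a$ to $b$ through $Q$, consistent with the paths already present. The total number of paths never exceeds $p$.

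To see that this is possible, consider the edges within $Q\cup\{a,b\}$ that meet $Q$, and allow those without a direction to be used both ways. If the paths do not exist, Menger's theorem gives a separation $(S,X,R)$ of this graph with $a\in R$ and $b\in S$, in which every crossing edge is already directed from $S$ to $R$. By Observation 1(b), there are at most $p(k+1)$ such edges. So there are at most $K_0$ disjoint $a$–$b$ paths through $Q$, a contradiction.

*Recurse into the segments.* Let $G_Q$ have the node set $Q\cup N(Q)$, all edges of $G$ that meet $Q$, and a new edge between any two nodes of $N(Q)$. Take $N(Q)$ as the boundary and prescribe the paths just constructed. This instance is smaller, since $Q\subseteq V\setminus(Y\cup\{r\})$.

Valid orientations of the graphs $G_Q$ complete the orientation of $G$. They do not conflict, because every edge between two segments is prescribed in both.

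*Validity.* Let $(S,X,R)$ be one-way, and let $u\in S$ and $v\in R$, not both in $Y$. Since $Y\subseteq U$, the separation restricts to a one-way separation of each $G_Q$. It also satisfies the assumptions of Lemma 6(b), which gives a set $E^*$.

Suppose that one of $u,v$ lies in a segment $Q$. If the other is outside $Q\cup N(Q)$, then $\kappa_G(u,v)\le h$. Otherwise, shortcut each path between its first and last node outside $Q$. This gives $\kappa_G(u,v)\le\kappa_{G_Q}(u,v)\le K$.

It remains to treat $u,v\in U$. Take a family of disjoint $u$–$v$ paths. At most $k+h$ of them have an inner node in $X\cup Y$. Each of the others uses no edge inside $Y$, and has a subpath from some $a\in S\cap U$ to some $b\in R\cap U$ with no inner node in $U$. For at most $s_0+2^{2k+3}s$ paths, this subpath is a single edge.

For any other path, the subpath passes through consecutive segments of one component of $G-U$. The selected tree of that component contains a path between ends standing for $a$ and $b$, with all inner nodes in these same segments. By Lemma 6(b), one of these segments contains a node of $X$ or an end of an edge of $E^*$. There are at most $k+2|E^*|$ such segments in all.

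Fix such a segment $Q$. At most $h$ of our paths have an inner node in $N(Q)$. Any other path that meets $Q$ is a $u$–$v$ path through $Q$. If there were more than $K_0$ of those, we would have prescribed $k+1$ disjoint directed paths from $v$ to $u$ through $Q$. One of them would avoid $X$, contrary to Observation 1. Therefore
$$\kappa_G(u,v)\le k+h+s_0+2^{2k+3}s+(k+2|E^*|)(h+K_0).$$

By Lemmas 4 and 6, the right-hand side is at most a number $2^{O(k^2)}$ that depends only on $k$ and was defined without reference to $K$. Taking this number as $K$ completes the induction. □

## 3 Additional Remarks

Theorem 1 can be read as a statement about directed cut models. Let $z$ be the incidence vector of a network that satisfies node-connectivity requirements $r_{uv}$, and fix $k$. Then there is a 0/1 vector $x$ with $x_{ab}+x_{ba}=z_{ab}$ such that
$$\sum_{a\in S,\ b\in R}x_{ab}\ \ge\ k-|X|$$
for every partition $(S,X,R)$ of the nodes with $u\in S$ and $v\in R$ for some pair with $r_{uv}\ge f(k)$. The content of this statement is the integrality of $x$. We do not claim a stronger LP bound.

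The theorem of [5] loses no path, but this already fails for three paths to a root. In $K_4$ with root $r$, the three disjoint paths from $r$ to another node are unique. If all of them were directed paths, for all three nodes, then every triangle at $r$ would be a directed cycle. Any two of the three edges at $r$ would then have opposite directions at $r$, which is impossible.

Three questions remain. First, our bound on $f(k)$ is exponential, because of the dead lists and the rounds in Section 2.4, and we do not know whether a polynomial bound holds for all pairs. Second, our orientation depends on $k$, whereas that of Nash-Williams serves all levels of edge-connectivity at once. Third, the forward and backward paths in [5] are disjoint from each other, and it would be interesting to obtain this property in Theorem 1.
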